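\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\zm}{\bar\zeta}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Elimination, suppression or mitigation: asymptotically optimal intervention thresholds in a stochastic SIRS model with importation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider long-run average control of a homogeneously mixing SIRS epidemic among $N$ individuals. Infectious periods are exponential, immune periods have an arbitrary law with finite mean, and importation is equivalent to $\nu$ infectious visitors. Interventions reduce all transmission, are strong enough to make the epidemic subcritical, and have a concave cost per susceptible. The cost of infection is smooth and convex.

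We prove that, as $N\to\infty$, switching between no intervention and maximal intervention at a single case count is asymptotically optimal among all non-anticipating controls. If the marginal cost of infection exceeds an explicit level, there is a phase transition at exactly one visitor: the threshold is bounded for $\nu<1$ (elimination), of order $\log N$ for $\nu=1$, and of order $\sqrt N$ for $\nu>1$ (suppression). If instead a nondegenerate interior prevalence is cheapest, the threshold is of order $N$ (mitigation). For suppression and mitigation we find an explicit integer threshold whose cost exceeds the optimum by $o(N^{-3/2})$ and $o(N^{-2})$, respectively. Every control of this accuracy obeys the same rule, except at one case count and for a vanishing fraction of time. In these two regimes, observing only a fixed fraction of the cases costs $O(1/N)$.
\end{abstract}

\section{Introduction}

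A community that cannot keep a pathogen out for good has three broad options. It can stamp out each outbreak (elimination), hold case numbers at a low level (suppression), or accept wide circulation and limit its extent (mitigation) \cite{Baker}. Such strategies are often run by a trigger, with measures in force whenever the case count is high enough. Two questions arise. Can a rule that sees only the case count be optimal, when the future also depends on who is immune and for how long? And at which count should it switch?

Buckland, Christensen, Le Borne and Pokalyuk \cite{BCLP} recently studied trigger rules for the SIS diffusion of \cite{Gray}, with a concave intervention cost borne by the susceptibles. Their verification theorem gives optimality of a single threshold within a class of persistent controls. It requires growth conditions on the infection cost, and a solution of the Hamilton--Jacobi--Bellman equation whose value lies below an extinction benchmark. In that diffusion, prevalence is the whole state and never reaches zero, so there is neither immunity nor local elimination.

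In this paper we keep their cost structure and answer both questions for a large finite population with waning immunity and importation. Elimination, suppression and mitigation turn out to be phases of one control problem.

\paragraph{Modeling framework.}
Among $N$ individuals, let $I_t$ be the number of infected and $s_t$ the fraction of susceptibles. Under an intervention of strength $\zeta_t\in[0,\zm]$, infections occur at rate $\beta(1-\zeta_t)(I_t+\nu)s_t$. Here $\nu>0$ is the mean number of infectious visitors. Infected individuals recover at rate $\gamma$ and then stay immune for a random time with an arbitrary law of finite mean. The planner observes everything, including the remaining immune periods, and minimizes
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(c_1(I_t/N)+s_t\,c_2(\zeta_t)\big)\,dt .
\]
We take $c_1$ smooth and convex, $c_2$ concave, and $\beta(1-\zm)<\gamma<\beta$. The state contains up to $N$ immunity clocks, and deterministic models of this type can oscillate periodically \cite{HSD}.

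Structural results for controlled stochastic epidemics mostly concern a scalar state. Lef\`evre \cite{Lefevre} gave conditions under which optimal discounted quarantine in a birth--death epidemic is nonincreasing in the case count. Pugliese Carratelli et al.\ \cite{PCPL} found the same behavior for intervention costs proportional to the number of infected. For population-wide costs they observed numerically that measures tighten with prevalence. Average-cost threshold theorems are known for one-dimensional pest models \cite{Kyr}. Deterministic SIS and SIRS control problems are treated in \cite{RT,FFT}.

Closest to our second question, Plank et al.\ \cite{Plank} compare the three strategies over a finite horizon, using a separate deterministic cost model for each. Adu-Boahen et al.\ \cite{Adu} solve a deterministic control problem with importation and note that their model cannot distinguish elimination from suppression. We know of no earlier derivation of the transition between the two, or of the size of the optimal trigger, in a stochastic model with waning immunity.

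Our method combines classical ideas: linear programming over occupation measures \cite{Manne}, Little's law \cite{Little}, and the removal of a linear control cost by an exact differential, as in most rapid approach problems \cite{SS}. The particular differential is suggested by the switching condition $x\phi'(x)=\theta$ of \cite{BCLP}.

\paragraph{Main contributions.}
Under the assumptions above we prove the following.
\begin{enumerate}
\item \textbf{Asymptotic optimality of case-count thresholds.} The optimal cost converges as $N\to\infty$ to an explicit limit, which threshold rules attain. The immune period enters only through its mean.
\item \textbf{A transition at one infectious visitor.} If $c_1'(0)$ exceeds an explicit level, the threshold is of order $1$, $\log N$ or $\sqrt N$ according as $\nu<1$, $\nu=1$ or $\nu>1$. The critical value depends on no other parameter.
\item \textbf{Sharp thresholds and their necessity.} For suppression and nondegenerate mitigation we expand the optimal cost to the order at which a single case in the threshold matters. Every control that is optimal to this order is essentially that threshold rule.
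\item \textbf{Exactness and robustness.} Without immunity and for $\nu\ge1$, a threshold is exactly optimal for every $N$. For suppression and nondegenerate mitigation, a threshold on under-reported counts loses only $O(1/N)$.
\end{enumerate}

\paragraph{Interpretation for biology and policy.}
At low case numbers, random fluctuations help the planner and importation works against the planner. Both effects are inversely proportional to the case count, and they cancel at $\nu=1$. With fewer visitors it pays to drive a costly infection to zero again and again. With more, it is cheaper to tolerate about $\sqrt N$ cases, so that visitors cause only a small share of transmission. In that regime, complete knowledge of immunity is asymptotically worth less than correcting an error of two cases in the threshold.

The proofs use that interventions also reduce contact with visitors, that their cost is proportional to the susceptible fraction, and that infectious periods are exponential. We make no claim without these features. Our noise is demographic, so the results do not cover the environmental noise of \cite{BCLP}.

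\paragraph{Organization.}
Section~\ref{sec:model} sets up the problem and three benchmark costs. Section~\ref{sec:main} reduces the problem to linear programs and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:qual} treats special cases and under-reporting. Section~\ref{sec:est} supplies two probabilistic estimates. The appendix contains the remaining proofs.

\medskip
\noindent\emph{Notation.} We put $\beta_0=\beta(1-\zm)$ and $\RR=\beta/\gamma$. Asymptotic statements refer to $N\to\infty$ with all model parameters fixed. Constants $c,C>0$ do not depend on $N$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$.

\section{The SIRS epidemic with importation as a control problem}\label{sec:model}

Fix $\beta,\gamma,\nu>0$, $\zm\in(0,1]$, and a random variable $\tau\ge0$ with finite mean. Put
\[
G(t)=\PR(\tau>t),\qquad \kappa=1+\gamma\,\E\tau .
\]
Let $I_t$ and $R_t$ be the numbers of infected and immune individuals, so that $s_t=1-(I_t+R_t)/N$.

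Each individual carries two Poisson random measures with respect to a filtration $(\mathcal F_t)$, and all these measures are independent. Contact points $(t,z)\in\mathbb R_+^2$ have Lebesgue intensity. Such a point infects its owner if the owner is susceptible and $z\le\beta(1-\zeta_t)(I_{t-}+\nu)/N$. Recovery points arrive at rate $\gamma$ and are marked with independent copies of $\tau$. At such a point an infected owner becomes immune for the duration of the mark, and then susceptible again. The case $\tau=0$ is the SIS model. The initial state is deterministic and arbitrary, with finite remaining immune periods.

\paragraph{Admissible controls.}
Every $(\mathcal F_t)$-predictable process with values in $[0,\zm]$ is admissible. For $m\in\{0,\dots,N\}$, the \emph{threshold rule} is
\[
\zeta^{[m]}_t=\zm\,\one\{I_{t-}\ge m\}.
\]

\paragraph{Costs and performance criterion.}
Define
\[
J_N(\zeta)=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(c_1(I_t/N)+s_tc_2(\zeta_t)\big)\,dt,
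\qquad \eta_N=\inf_\zeta J_N(\zeta).
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\beta_0<\gamma<\beta$.
\item[(A2)] $c_1\in C^2[0,1]$ is nondecreasing and convex, with $c_1(0)=0$.
\item[(A3)] $c_2$ is nondecreasing and concave on $[0,\zm]$, with $c_2(0)=0<c_2(\zm)$.
\end{itemize}
As in \cite{BCLP}, set $\theta=c_2(\zm)/(\beta\zm)$. By (A3),
\begin{equation}\label{eq:chord}
c_2(\zeta)\ge\theta\beta\zeta,\qquad\text{with equality for }\zeta\in\{0,\zm\}.
\end{equation}

\subsection{Three benchmark costs}

Holding the prevalence at $x$ leaves a susceptible fraction $1-\kappa x$. It requires a mean intervention $1-\gamma/(\beta(1-\kappa x))$, which is nonnegative for $x\le\bar x:=(1-\gamma/\beta)/\kappa$. If this mean is produced by switching between $0$ and $\zm$, the cost rate is $\eta_S+g(x)$, where
\[
\eta_S=\theta(\beta-\gamma),\qquad g(x)=c_1(x)-\theta\beta\kappa x .
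\]
We call $\eta_S$ the \emph{suppression cost} and
\[
\eta_M=\eta_S+\min_{[0,\bar x]}g
\]
the \emph{mitigation cost}. Two further constants will decide between the regimes:
\[
a=g'(0)=c_1'(0)-\kappa\,\frac{c_2(\zm)}{\zm},\qquad b=\theta\gamma(\nu-1).
\]
Since $g$ is convex, $\eta_M=\eta_S$ if $a\ge0$, and $\eta_M<\eta_S$ otherwise.

For the third benchmark, consider the birth--death chain on $\mathbb N_0$ with death rate $\gamma n$, and with birth rate $\beta(n+\nu)$ for $n<m$ and $\beta_0(n+\nu)$ for $n\ge m$. By (A1) it has a unique stationary law $\pi^m$. The \emph{elimination cost} is
\[
\eta_E=\inf_{m\ge0}\mathcal E(m),\qquad \mathcal E(m)=c_2(\zm)\sum_{n\ge m}\pi^m_n .
\]

\section{Threshold structure and proof of optimality}\label{sec:main}

Section~\ref{sec:occ} bounds the cost of any control in terms of the long-run law of the case count alone. Section~\ref{sec:lp} solves the linear programs that this law satisfies in the limit. Section~\ref{sec:cand} constructs the candidate threshold, and Section~\ref{sec:thm} states and proves the theorem.

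\subsection{Occupation measure approach}\label{sec:occ}

Fix a control and an ultrafilter on $(0,\infty)$ that contains all half-lines $(T,\infty)$. For a bounded measurable process $X$, let $\av X$ be the limit of $T^{-1}\E\int_0^TX_t\,dt$ along this ultrafilter. This is a positive linear functional with $\av1=1$ and $\av X\le\limsup_{t\to\infty}\E X_t$.

For any given $X$, the ultrafilter can be chosen so that $\av X$ is the upper limit of the time averages. All estimates below hold for every choice, so they also apply to upper limits. We write $\av{X;A}=\av{X\one_A}$, $\av A=\av{\one_A}$ and
\[
p_n=\av{I=n}.
\]
Define
\begin{equation}\label{eq:h}
f(0)=\theta\beta,\qquad f(n)=\eta_S+\frac b{n+\nu-1}\quad(n\ge1),\qquad h_N(n)=f(n)+g(n/N).
\end{equation}
For $\nu\ne1$ the second formula is also valid at $n=0$. The functions $h_N$ are bounded on $\{0,\dots,N\}$, uniformly in $N$.

\begin{lemma}[Balance and cost identity]\label{lem:id}
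Every admissible control satisfies
\begin{align}
\gamma(n+1)p_{n+1}&=\beta(n+\nu)\av{(1-\zeta)s;\,I=n},\qquad 0\le n\le N,\label{eq:bal}\\
\av s&=1-\kappa\av I/N,\label{eq:little}\\
J_N(\zeta)&\ge\sum_np_nh_N(n).\label{eq:cost}
\end{align}
If $\zeta$ takes values in $\{0,\zm\}$, then equality holds in \eqref{eq:cost} for a suitable ultrafilter.
\end{lemma}

\begin{proof}
The numbers of jumps $n\to n+1$ and $n+1\to n$ during $[0,T]$ differ by at most one. Taking expectations and dividing by $T$ gives \eqref{eq:bal}. For $n=N$ both sides vanish.

Fix a time $t$ by which all initial immunity has expired. Then $R_t$ is the number of recoveries at times $w\le t$ whose mark exceeds $t-w$. It is the terminal value of a counting process in $w\in[0,t]$, whose compensator has terminal value
\begin{equation}\label{eq:Lambda}
\Lambda_t=\gamma\int_0^tG(t-w)I_w\,dw\le(\kappa-1)N .
\end{equation}
Since $\gamma\int_0^\infty G=\kappa-1<\infty$, Fubini's theorem gives, for bounded $X$,
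\begin{equation}\label{eq:conv}
\Big\langle\gamma\int_0^tG(t-w)X_w\,dw\Big\rangle=(\kappa-1)\av X .
\end{equation}
Hence $\av R=\av\Lambda=(\kappa-1)\av I$, which is \eqref{eq:little}.

Now divide \eqref{eq:bal} by $n+\nu$ and sum over $n$. With \eqref{eq:little} this yields
\[
\theta\beta\av{\zeta s}=\theta\beta\av s-\theta\gamma\sum_{n\ge1}\frac{n\,p_n}{n+\nu-1}
=\sum_np_n\Big(f(n)-\theta\beta\kappa\,\frac nN\Big).
\]
Add $\av{c_1(I/N)}$ and apply \eqref{eq:chord}.
\end{proof}

\begin{remark}
A deterministic steady state with $n$ cases would give $\theta\gamma\nu/(n+\nu)$ in place of $b/(n+\nu-1)$. Demographic noise therefore subtracts exactly one visitor, whatever the control.
\end{remark}

\subsection{Optimal occupation measures are bang--bang}\label{sec:lp}

If $s$ is replaced by a deterministic value, then \eqref{eq:bal} confines each ratio $p_{n+1}/p_n$ to an interval. This leads to the following linear program.

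Let $\mathcal I$ be $\{0,\dots,N\}$, $\mathbb N_0$ or $\mathbb Z$, and let $0\le\ell_j<u_j$ whenever $j,j+1\in\mathcal I$. Let $\mathcal P$ be the set of probability vectors on $\mathcal I$ with
\[
\ell_jq_j\le q_{j+1}\le u_jq_j .
\]
If $\mathcal I$ is infinite, assume that $\ell_j\to\ell<1$ and $u_j\to u>1$ as $|j|\to\infty$. For each $m\in\mathcal I$ there is then a unique $q^m\in\mathcal P$ for which the upper constraint is an equality for $j<m$ and the lower one for $j\ge m$.

\begin{lemma}[Single switch]\label{lem:lp}
Let $\varphi:\mathcal I\to\mathbb R$ be bounded below, with $\varphi(j)<\max\{\varphi(i),\varphi(k)\}$ whenever $i<j<k$. Suppose that $\sum_jq_j\varphi(j)$ attains a finite minimum on $\mathcal P$. Then there is an $m$ such that $q^m$ is a minimizer and every minimizer is a convex combination of $q^m$ and $q^{m+1}$ (or equals $q^m$, if $m=\max\mathcal I$).
\end{lemma}

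\begin{proof}
Let $\eta$ be the minimum. Let $U$ be the set of $i$ for which some minimizer has $q_{i+1}<u_iq_i$. Let $L$ be the set of $j$ for which some minimizer has $q_{j+1}>\ell_jq_j$.

Suppose that $i\in U$, $j\in L$ and $i<j$. Averaging two minimizers gives one minimizer $q$ with both strict inequalities. Put $Q_k=\sum_{n\le k}q_n(\varphi(n)-\eta)$. Multiplying the entries with $n\le i$ by a factor slightly below one, and normalizing, keeps $q$ in $\mathcal P$. Hence $Q_i\le0$. Multiplying the entries with $n\le j$ by a factor slightly above one shows likewise that $Q_j\ge0$.

Since $q_{j+1}>0$, we have $q_n>0$ for all $n\le j+1$. The sums of $q_n(\varphi(n)-\eta)$ over the blocks $\{n\le i\}$, $\{i<n\le j\}$ and $\{n>j\}$ are $Q_i\le0$, $Q_j-Q_i\ge0$ and $-Q_j\le0$. So there are $n_1<n_2<n_3$ with $\varphi(n_1)\le\eta\le\varphi(n_2)$ and $\varphi(n_3)\le\eta$. This contradicts the hypothesis on $\varphi$. Thus no element of $U$ lies below an element of $L$.

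If $U$ is empty, summability forces $\mathcal I$ to be finite, and $q^N$ is the only minimizer. If $U$ were unbounded below, then $L$ would be empty, which also contradicts summability. Otherwise let $m=\min U$. Every minimizer satisfies the upper equality for $j<m$ and the lower one for $j>m$. It is therefore determined linearly by $(q_m,q_{m+1})$, which lies in the cone spanned by $(1,\ell_m)$ and $(1,u_m)$. So it is a convex combination of $q^m$ and $q^{m+1}$. As $m\in U$, some minimizer gives positive weight to $q^m$, and hence $q^m$ is itself a minimizer.
\end{proof}

Let $\mathcal P_E$ be the set $\mathcal P$ for $\mathcal I=\mathbb N_0$, $u_n=\beta(n+\nu)/(\gamma(n+1))$ and $\ell_n=(1-\zm)u_n$. In this case $q^m=\pi^m$.

\begin{lemma}[Critical importation]\label{lem:E}
We have $\eta_E=\inf_{q\in\mathcal P_E}\sum_nq_nf(n)$. If $\nu\ge1$, then $\eta_E=\eta_S$. If $\nu<1$, then $\eta_E<\eta_S$ and $\mathcal E$ has a smallest minimizer $m_E$. In that case every minimizer in $\mathcal P_E$ is a convex combination of $\pi^{m_E}$ and $\pi^{m_E+1}$.
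\end{lemma}

\begin{proof}
Dividing the detailed balance equations of $\pi^m$ by $n+\nu$ and summing gives $\mathcal E(m)=\sum_n\pi^m_nf(n)$. For $n\le m$,
\[
\pi^m_n/\pi^m_0=W_n:=\RR^n\,\nu(\nu+1)\cdots(\nu+n-1)/n!,
\]
and $W_n$ grows exponentially. Thus $\pi^m\to0$ pointwise as $m\to\infty$. Since $f(n)\to\eta_S$, it follows that $\mathcal E(m)\to\eta_S$. For $\nu\ge1$ we have $f\ge\eta_S$, which settles this case.

Let $\nu<1$. For large $m$,
\[
\mathcal E(m)-\eta_S\le\theta\gamma\,\pi^m_0\Big(1-\frac{(1-\nu)W_m}{m+\nu-1}\Big)<0 .
\]
So the infimum $\eta$ over $\mathcal P_E$ is below $\eta_S$. Along a subsequence, a minimizing sequence converges pointwise to some $q$ of total mass $|q|\le1$ that satisfies the same linear inequalities. Then
\[
\eta=\sum_nq_nf(n)+(1-|q|)\eta_S\ge|q|\eta+(1-|q|)\eta_S .
\]
Hence $|q|=1$ and the minimum is attained. Finally $f$ is strictly increasing on $\{n\ge1\}$, so Lemma~\ref{lem:lp} applies.
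\end{proof}

\subsection{Characterization of the candidate threshold}\label{sec:cand}

We determine the threshold precisely in two regimes.
\begin{itemize}
\item[(S)] $\nu>1$ and $a>0$. Here we set $x_*=0$.
\item[(M)] $g$ attains its minimum at some $x_*\in(0,\bar x)$ with $c_1''(x_*)>0$, and $\eta_M<\eta_E$.
\end{itemize}
By Lemma~\ref{lem:E}, the last inequality in (M) is automatic when $\nu\ge1$.

Extend $h_N$ to real arguments by the formula in \eqref{eq:h}. Let $y_N$ minimize $h_N$ on $[x_*N/2,N]$, and put
\[
\eps_N=h_N''(y_N),\qquad F_N(z)=\frac{h_N(y_N+z)-h_N(y_N)}{\eps_N}.
\]
The next lemma is proved in Appendix~\ref{app:h}.

\begin{lemma}[Shape of the reduced cost]\label{lem:h}
We have
\[
\begin{array}{llll}
\text{in (S):}& y_N=\sqrt{bN/a}+O(1), & h_N(y_N)=\eta_S+2\sqrt{ab/N}+O(N^{-1}), & \eps_N\sim2\sqrt{a^3/b}\;N^{-3/2};\\[3pt]
\text{in (M):}& y_N=x_*N+O(1), & h_N(y_N)=\eta_M+b/(x_*N)+O(N^{-2}), & \eps_N\sim c_1''(x_*)N^{-2}.
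\end{array}
\]
In both regimes $F_N(z)\to z^2/2$ locally uniformly. Also $|F_N(n-y_N)|\le C(n-y_N)^2$ for $y_N/2\le n\le N$, and $|F_N(n-y_N)|\le CN^2$ for all $n\in\{0,\dots,N\}$. In (M), for each $\delta\in(0,x_*/2)$ there is a $c>0$ such that $F_N(n-y_N)\ge c(n-y_N)^2$ for $\delta N\le n\le N$ and large $N$.
\end{lemma}

Near $y_N$ the relevant bounds on $p_{n+1}/p_n$ are
\[
u=\RR(1-\kappa x_*)>1,\qquad \ell=(1-\zm)u<1 .
\]
Let $\mathcal P_*$ be the set $\mathcal P$ on $\mathbb Z$ with these constant bounds. Here $q^m$ is the law of $m+X-Y$, where $X$ and $Y$ are independent geometric variables on $\mathbb N_0$ with ratios $\ell$ and $1/u$. It has mean $m+\mu$ and variance $v$, where
\[
\mu=\frac\ell{1-\ell}-\frac1{u-1},\qquad v=\frac\ell{(1-\ell)^2}+\frac u{(u-1)^2}.
\]
It follows that, for $\xi\in[0,1]$,
\begin{equation}\label{eq:local}
\min_{q\in\mathcal P_*}\sum_jq_j(j-\mu-\xi)^2=v+\min\{\xi,1-\xi\}^2,
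\end{equation}
and that every minimizer is a convex combination of $q^0$ and $q^1$. Indeed, the minimum is attained by tightness and Fatou's lemma, so Lemma~\ref{lem:lp} applies. The value at $q^m$ is $v+(m-\xi)^2$, which can be minimal only for $m\in\{0,1\}$.

\subsection{Asymptotic optimality of threshold rules}\label{sec:thm}

A sequence of controls $\zeta^N$ \emph{switches at} $k_N$ if
\[
\lim_{N\to\infty}\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Big(\zeta^N_t\one\{I_t<k_N\}+(\zm-\zeta^N_t)\one\{I_t>k_N\}\Big)dt=0 .
\]

\begin{theorem}[Phase diagram and optimal thresholds]\label{thm:main}
Assume (A1)--(A3). For every $\nu>0$ and every immune period of finite mean,
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\eta_N=\lim_{N\to\infty}\min_mJ_N(\zeta^{[m]})=\min\{\eta_E,\eta_M\}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] \emph{Elimination.} Let $\eta_E<\eta_M$. This implies $\nu<1$, and for $a\ge0$ it is equivalent to $\nu<1$. Then $J_N(\zeta^{[m_E]})=\eta_N+o(1)$. Every sequence of controls with cost $\eta_N+o(1)$ switches at $m_E$.
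\item[(ii)] \emph{Critical importation.} Let $\nu=1$ and $a>0$, and put $m_N=\lceil\log N/\log\RR\rceil$. Then $\eta_N$ and $J_N(\zeta^{[m_N]})$ both equal $\eta_S+am_N/N+O(1/N)$. Under every sequence of controls with cost $\eta_N+O(1/N)$, the long-run mean of $|I_t-m_N|$ stays bounded.
\item[(iii)] \emph{Suppression and mitigation.} In regime (S) or (M), let $m_N$ be an integer nearest to $y_N-\mu$. Then $\eta_N$ and $J_N(\zeta^{[m_N]})$ both equal
\begin{equation}\label{eq:sharp}
h_N(y_N)+\frac{\eps_N}2\Big(v+(m_N+\mu-y_N)^2+o(1)\Big).
\end{equation}
Every sequence of controls with cost $\eta_N+o(\eps_N)$ switches at $k_N=\lfloor y_N-\mu\rfloor\in\{m_N-1,m_N\}$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:h}, part (iii) contains the square-root law for regime (S):
\[
m_N=\sqrt{\frac{\theta\gamma(\nu-1)}{a}\,N}+O(1),\qquad
\eta_N=\eta_S+2\sqrt{\frac{a\theta\gamma(\nu-1)}N}+O\Big(\frac1N\Big).
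\]
The threshold rule loses $o(N^{-3/2})$ there. In regime (M), $m_N=x_*N+O(1)$ and the loss is $o(N^{-2})$. For parameters outside (i)--(iii), the theorem asserts only \eqref{eq:limit}.

The proof uses two estimates that are established independently in Section~\ref{sec:est}. Lemma~\ref{lem:imm} shows that, under any control, $s$ is close to $1-\kappa y/N$ if $I$ stays near $y$, and close to $1$ at times when $I$ is bounded. Lemma~\ref{lem:tail} shows that, for fixed $x_1<\bar x$ and $m\le x_1N$, the rule $\zeta^{[m]}$ satisfies
\begin{equation}\label{eq:geo}
p_n\le Cr^{|n-m|}+\omega_N,\qquad 0\le n\le N,
\end{equation}
where $r<1$ and $\omega_N$ is negligible.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The dependence of $p$ on $N$ is suppressed. We pass to subsequences freely, since it suffices to prove each limit along some subsequence of any given subsequence.

\medskip\noindent\emph{Step 1: low case counts.}
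Take any sequence of controls and numbers $P_N\ge N^{-3}$. Suppose that $p_n/P_N\to q_n$ for each $n$, where $|q|:=\sum_nq_n\le1$. By Lemma~\ref{lem:imm}(b), for each $\eps>0$ the quantity $\av{1-s;I=n}$ is at most $\eps p_n$ plus a negligible term. Together with \eqref{eq:bal}, this gives
\begin{equation}\label{eq:low}
\av{1-s;I=n}=o(P_N),\qquad
\frac{\av{1-\zeta;I=n}}{P_N}\to\frac{\gamma(n+1)q_{n+1}}{\beta(n+\nu)} .
\end{equation}
So $q$ is a nonnegative multiple of an element of $\mathcal P_E$. By Lemma~\ref{lem:E},
\begin{equation}\label{eq:lowcost}
\sum_nq_nf(n)\ge|q|\,\eta_E .
\end{equation}

\medskip\noindent\emph{Step 2: proof of \eqref{eq:limit}.}
For $x\in(0,\bar x)$, Lemma~\ref{lem:id} and \eqref{eq:geo} give $J_N(\zeta^{[\lfloor xN\rfloor]})\to\eta_S+g(x)$. Under $\zeta^{[m]}$ with $m$ fixed, the laws $p$ are tight by \eqref{eq:geo}. By \eqref{eq:low} with $P_N=1$, they converge to $\pi^m$. Hence
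\begin{equation}\label{eq:fixedm}
J_N(\zeta^{[m]})\to\mathcal E(m).
\end{equation}
Therefore $\limsup_N\min_mJ_N(\zeta^{[m]})\le\min\{\eta_E,\eta_M\}$.

For the lower bound, take any sequence of controls $\zeta^N$. We may assume that $p\to q$ pointwise and $\av I/N\to X$. Divide \eqref{eq:bal} by $n+\nu$, sum over $n\ge K$, and use \eqref{eq:little}:
\[
\gamma\sum_{n\ge K}\frac{n+1}{n+\nu}\,p_{n+1}\le\beta\av{s;I\ge K}=\beta\Big(1-\kappa\frac{\av I}N-\av{s;I<K}\Big).
\]
Let $N\to\infty$, using \eqref{eq:low}, and then $K\to\infty$. We obtain $\gamma(1-|q|)\le\beta(1-\kappa X-|q|)$, that is,
\begin{equation}\label{eq:X}
X\le(1-|q|)\,\bar x .
\end{equation}
Let $g_*=\min_{[0,\bar x]}g$ and $\lambda=\max\{0,-g'(\bar x)\}$. By convexity, $g(x)\ge g_*-\lambda(x-\bar x)$ on $[0,1]$. Apply this to $x=n/N$ for $n\ge K$, and note that the terms with $n<K$ tend to zero. Letting $K\to\infty$ and using \eqref{eq:X},
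\[
\liminf_N\sum_np_ng(n/N)\ge(1-|q|)g_*-\lambda\big(X-(1-|q|)\bar x\big)\ge(1-|q|)g_* .
\]
Also $\sum_np_nf(n)\to\sum_nq_nf(n)+(1-|q|)\eta_S$. With \eqref{eq:cost} and \eqref{eq:lowcost} we conclude that
\begin{equation}\label{eq:mix}
\liminf_NJ_N(\zeta^N)\ge\sum_nq_nf(n)+(1-|q|)\eta_M\ge|q|\eta_E+(1-|q|)\eta_M .
\end{equation}
This proves \eqref{eq:limit}.

\medskip\noindent\emph{Step 3: proof of (i).}
The statements about $\nu$ follow from Lemma~\ref{lem:E}, and the asymptotic optimality of $m_E$ from \eqref{eq:fixedm}.

Suppose that $J_N(\zeta^N)\to\eta_E<\eta_M$. Then \eqref{eq:mix} forces $|q|=1$ and $\sum_nq_nf(n)=\eta_E$. So $q$ is a convex combination of $\pi^{m_E}$ and $\pi^{m_E+1}$. By \eqref{eq:low}, $\av{\zeta;I=n}\to0$ for $n<m_E$ and $\av{\zm-\zeta;I=n}\to0$ for $n>m_E$. Since $|q|=1$, the laws $p$ are tight, and these limits can be summed over $n$.

\medskip\noindent\emph{Step 4: proof of (ii).}
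For $\nu=1$ we have $h_N(n)=\eta_S+g(n/N)+\theta\gamma\one\{n=0\}$. Under $\zeta^{[m_N]}$, \eqref{eq:geo} gives $\sum_np_ng(n/N)=am_N/N+O(1/N)$. The last statement of Lemma~\ref{lem:tail} gives $p_0=O(1/N)$. This is the upper bound.

Under any control, $p_{n+1}\le\RR p_n$ by \eqref{eq:bal}. Hence
\[
\av{(k-I)^+}=\sum_{n<k}\av{I\le n}\le\frac{\RR^{k+1}}{(\RR-1)^2}\,p_0 .
\]
Take $k=m_N-K$, with the constant integer $K$ so large that $2a\RR^{k+1}\le\theta\gamma N(\RR-1)^2$. Since $g(x)\ge ax$,
\[
N\big(J_N(\zeta)-\eta_S\big)\ge a\av I+\theta\gamma Np_0\ge a\av I+2a\av{(k-I)^+}=ak+a\av{|I-k|}.
\]
This proves both the lower bound and the concentration statement.

\medskip\noindent\emph{Step 5: the upper bound in (iii).}
Consider any sequence of controls with $\av{|I-y_N|}=O(1)$. Lemma~\ref{lem:imm}(a) gives $\av{|s-(1-\kappa x_*)|}\to0$. Along a subsequence, $p_{k_N+j}\to q_j$ for a probability vector $q$ on $\mathbb Z$, and $y_N-\mu-k_N\to\xi\in[0,1]$. Since $k_N\to\infty$, \eqref{eq:bal} yields
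\begin{equation}\label{eq:locbal}
q_{j+1}=u\lim_N\av{1-\zeta;\,I=k_N+j}.
\end{equation}
In particular $q\in\mathcal P_*$.

By \eqref{eq:geo}, this applies to the rule $\zeta^{[k_N+i]}$ for any fixed integer $i$, and then \eqref{eq:locbal} gives $q=q^i$. Consider the sum $\sum_np_nF_N(n-y_N)$ under this rule. The terms with $n<y_N/2$ have a negligible total, because $y_N\ge c\sqrt N$ and $|F_N|\le CN^2$. The contribution of $\omega_N$ is negligible too. The remaining terms are dominated by $C(1+j^2)r^{|j|}$, where $j=n-k_N$. Dominated convergence and Lemma~\ref{lem:id} give
\begin{equation}\label{eq:anym}
J_N(\zeta^{[m]})=h_N(y_N)+\frac{\eps_N}2\big(v+(m+\mu-y_N)^2+o(1)\big),\qquad m=k_N+i .
\end{equation}
As $m_N-k_N\in\{0,1\}$, the cost of $\zeta^{[m_N]}$ is \eqref{eq:sharp}.

\medskip\noindent\emph{Step 6: distant case counts do not pay.}
We claim that there is a $c>0$ such that, for every sequence of controls and every fixed $K\ge3$,
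\begin{equation}\label{eq:coer}
\sum_{|n-y_N|>K}p_nF_N(n-y_N)\ge c\sum_{|n-y_N|>K}p_n|n-y_N|-o(1).
\end{equation}
In (S), $h_N$ is convex on $[0,N]$, $F_N(0)=0$ and $F_N(\pm3)\to9/2$. So $F_N(z)\ge|z|$ for $|z|\ge3$ and large $N$, which proves the claim.

In (M), $h_N$ may lie below $h_N(y_N)$ at small $n$, and we need Step 1. Choose $\delta\in(0,x_*/2)$ with $\eta_E+\min_{[0,\delta]}g>\eta_M$. Lemma~\ref{lem:h} takes care of the terms with $n>\delta N$. For the others, put $P_N=\av{I\le\delta N}$. Along any subsequence with $P_N\ge N^{-3}$ and $p_n/P_N\to q_n$, inequality \eqref{eq:lowcost} and $\eta_S\ge\eta_E$ give
\[
\frac1{P_N}\sum_{n\le\delta N}p_nf(n)\to\sum_nq_nf(n)+(1-|q|)\eta_S\ge\eta_E .
\]
When $P_N<N^{-3}$ we use instead that $h_N$ is bounded. Since $h_N(y_N)\to\eta_M$, in both cases
\[
\sum_{n\le\delta N}p_n\big(h_N(n)-h_N(y_N)\big)\ge cP_N-CN^{-3}
\]
for large $N$. Divide by $\eps_N$, which is of order $N^{-2}$, and use $|n-y_N|\le N$. This proves \eqref{eq:coer}.

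\medskip\noindent\emph{Step 7: the lower bound and necessity in (iii).}
Let $J_N(\zeta^N)\le\eta_N+o(\eps_N)$. Such controls exist by the definition of $\eta_N$. By \eqref{eq:cost} and Step 5,
\begin{equation}\label{eq:up}
\sum_np_nF_N(n-y_N)\le\frac{J_N(\zeta^N)-h_N(y_N)}{\eps_N}\le\frac12\big(v+(m_N+\mu-y_N)^2\big)+o(1).
\end{equation}
Now \eqref{eq:coer} with $K=3$ gives $\av{|I-y_N|}=O(1)$. Let $q\in\mathcal P_*$ and $\xi$ be as in Step 5. We use the local convergence of $F_N$ for $|n-y_N|\le K$ and \eqref{eq:coer} elsewhere, and then let $K\to\infty$. With \eqref{eq:local} this gives
\[
\liminf_N\sum_np_nF_N(n-y_N)\ge\frac12\sum_jq_j(j-\mu-\xi)^2\ge\frac12\big(v+\min\{\xi,1-\xi\}^2\big).
\]
The last expression is the limit of the right-hand side of \eqref{eq:up}. So equality holds throughout, and $\eta_N$ is given by \eqref{eq:sharp}.

Equality also shows that $q$ is a minimizer in \eqref{eq:local}, hence a convex combination of $q^0$ and $q^1$. By \eqref{eq:locbal}, $\av{\zeta;I=k_N+j}\to0$ for $j<0$ and $\av{\zm-\zeta;I=k_N+j}\to0$ for $j>0$. By tightness, $\zeta^N$ switches at $k_N$.
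\end{proof}

\begin{remark}
By \eqref{eq:anym}, replacing $m_N$ by $m_N\pm2$ raises the cost by at least $(1+o(1))\eps_N$. Replacing the threshold rule by the best fully informed control saves only $o(\eps_N)$.
\end{remark}

\section{Qualitative implications and limiting regimes}\label{sec:qual}

The two propositions of this section are proved in Appendix~\ref{app:qual}.

\subsection{Infections without immunity}

In the SIS case no passage to the limit is needed.

\begin{proposition}[Exact optimality]\label{prop:sis}
If $\tau=0$ and $\nu\ge1$, then $\eta_N=\min_mJ_N(\zeta^{[m]})$ for every $N\ge1$.
\end{proposition}

\subsection{Robustness to under-reporting}

Suppose that each infection is reported when it occurs, independently of everything before, with a fixed probability $\rho\in(0,1)$. Let $D_t$ be the number of reported cases that are still infected. A planner who observes only $D$ can use the rule
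\[
\hat\zeta^{[m]}_t=\zm\,\one\{D_{t-}\ge\rho m\}.
\]

\begin{proposition}[Thresholds on reported cases]\label{prop:rep}
\leavevmode
\begin{enumerate}
\item[(a)] In regimes (S) and (M), $J_N(\hat\zeta^{[m_N]})=\eta_N+O(1/N)$.
\item[(b)] If $\nu<1$, then $\limsup_NJ_N(\hat\zeta^{[m]})<\eta_S$ for every sufficiently large fixed $m$.
\end{enumerate}
\end{proposition}

Thus the square-root law for the cost holds at every positive reporting rate. So does the location of the transition: for $a\ge0$, the limiting cost can be brought below $\eta_S$ if and only if $\nu<1$.

\subsection{Limits of cost and importation}

\paragraph{Cheap infections.}
We have $\eta_S+g(x)=c_1(x)+\theta\beta\kappa(\bar x-x)$. If $g'(\bar x)\le0$, then $\eta_M=c_1(\bar x)$, the cost of the uncontrolled endemic equilibrium. For a linear cost $c_1(x)=\alpha x$, the limit in \eqref{eq:limit} is $\min\{\eta_E,\alpha\bar x\}$.

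\paragraph{Rare importation.}
For $\nu<1$ we have $\pi^1_1\le\RR\nu$ and $\pi^1_{n+1}\le(\beta_0/\gamma)\pi^1_n$ for $n\ge1$. Hence
\[
\eta_E\le\mathcal E(1)\le\frac{c_2(\zm)\,\beta\nu}{\gamma-\beta_0}.
\]
If $c_1(\bar x)>0$, then $\eta_M$ is positive and does not depend on $\nu$. So elimination is asymptotically optimal for all sufficiently small $\nu$, however mild the infection.

\section{Estimates for the controlled process}\label{sec:est}

This section uses only Lemma~\ref{lem:id} and its proof.

\subsection{The immune population}

Fix a time $t$ by which all initial immunity has expired. For a counting process $M$ with continuous compensator $A$, the process $\exp(zM-(e^z-1)A)$ is a supermartingale for every real $z$. Apply this to the process used for \eqref{eq:Lambda}, with $z=\pm N^{-1/2}$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we get $\E\exp(z(R_t-\Lambda_t))\le e^{\kappa}$. So under every control,
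\begin{equation}\label{eq:conc}
\PR\big(|R_t-\Lambda_t|\ge N^{3/4}\big)\le2\exp\big(\kappa-N^{1/4}\big).
\end{equation}

\begin{lemma}[Immunity follows the case count]\label{lem:imm}
The following hold uniformly over admissible controls.
\begin{enumerate}
\item[(a)] For $y\in[0,N]$, $\ \av{|s-(1-\kappa y/N)|}\le\kappa\av{|I-y|}/N+O(N^{-1/4})$.
\item[(b)] For fixed $n$ and $\eps>0$, the quantity $\av{I=n,\ s<1-\eps}$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write
\[
|I_t+R_t-\kappa y|\le|I_t-y|+\gamma\int_0^tG(t-w)|I_w-y|\,dw+\gamma y\int_t^\infty G+|R_t-\Lambda_t| .
\]
The third term vanishes as $t\to\infty$. Now apply \eqref{eq:conv} and \eqref{eq:conc}.

For (b), choose $B$ with $\gamma\int_B^\infty G\le\eps/4$, and put $\delta=\eps/(4\kappa)$. Let $t$ be large. If $I<\delta N$ throughout $[t-B,t]$, then $I_t+\Lambda_t\le\kappa\delta N+\eps N/4=\eps N/2$. In that case $s_t<1-\eps$ requires $R_t-\Lambda_t>\eps N/2$, which has negligible probability by \eqref{eq:conc}.

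Otherwise let $\sigma$ be the first time in $[t-B,t]$ with $I_\sigma\ge\delta N$. Given $\mathcal F_\sigma$, each individual infected at time $\sigma$ has no recovery point in $(\sigma,\sigma+B]$ with probability $e^{-\gamma B}$, independently of the others. All such individuals are still infected at time $t$. So $I_t$ dominates a binomial variable with at least $\delta N$ trials and success probability $e^{-\gamma B}$. The probability that $I_t=n$ is then exponentially small in $N$. Both bounds are uniform in large $t$.
\end{proof}

\subsection{Concentration near the threshold}

To cover under-reporting as well, we allow the control to deviate from the threshold rule occasionally.

\begin{lemma}[Geometric tails]\label{lem:tail}
Fix $x_1<\bar x$. Consider integers $0\le m=m(N)\le x_1N$ and a sequence of controls, and put
\[
d_n=\av{I=n,\ \zeta\ne\zm\one\{n\ge m\}}.
\]
Suppose that $\sum_{n\ge m+N^{3/4}}d_n$ is negligible. Then for large $N$ and all $n$,
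\begin{equation}\label{eq:tail}
p_n\le C\Big(r^{|n-m|}+\sum_jr^{|n-j|}d_j\Big)+\omega_N .
\end{equation}
Here $\omega_N$ is negligible, and $C$ and $r\in(0,1)$ depend only on $x_1$ and the model parameters. If in addition $\nu=1$, $d\equiv0$ and $m=O(\log N)$, then $p_0\le2\RR^{-m}+\omega_N$ for large $N$.
\end{lemma}

\begin{proof}
For $n\ge m$, \eqref{eq:bal} and $s\le1$ give
\[
p_{n+1}\le\frac{\beta_0(n+\nu)}{\gamma(n+1)}\,p_n+Cd_n .
\]
The coefficients are bounded and tend to $\beta_0/\gamma<1$. So any product of $k$ consecutive ones is at most $Cr^k$, for some $r\in(0,1)$. Iterating from $p_m\le1$ proves \eqref{eq:tail} for $n\ge m$.

Put $m'=m+2N^{3/4}$. By the bound just proved and the hypothesis on $d$, the quantity $\av{(I-m')^+}$ is negligible. We have $I_t+\Lambda_t\le\kappa m'+Z_t$, where
\[
Z_t=(I_t-m')^++\gamma\int_0^tG(t-w)(I_w-m')^+\,dw .
\]
By \eqref{eq:conv}, $\av{Z>1}\le\av Z=\kappa\av{(I-m')^+}$ is negligible. Together with \eqref{eq:conc}, this shows that $\omega:=\av{s<\underline s}$ is negligible, where
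\[
\underline s=1-\kappa m/N-(2\kappa+2)N^{-1/4}.
\]
For $n<m$ we have $\av{(1-\zeta)s;I=n}\ge\underline s\,(p_n-d_n-\omega)$. So \eqref{eq:bal} gives
\begin{equation}\label{eq:down}
p_n\le\frac{n+1}{\RR\,\underline s\,(n+\nu)}\,p_{n+1}+d_n+\omega .
\end{equation}
Since $\RR(1-\kappa x_1)>1$, the number $\RR\underline s$ exceeds a constant larger than one for large $N$. After increasing $C$ and $r<1$, products of $k$ consecutive coefficients in \eqref{eq:down} are again at most $Cr^k$. Iterating downwards from $p_m\le1$ proves \eqref{eq:tail} for $n<m$, with $\omega_N=C\omega$.

In the special case, \eqref{eq:down} gives $p_0\le(\RR\underline s)^{-m}+C\omega$, and $\underline s^{\,-m}\to1$.
\end{proof}

\appendix

\section{Auxiliary calculations}\label{app:h}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
We have
\[
h_N'(y)=\frac{g'(y/N)}N-\frac b{(y+\nu-1)^2},\qquad
h_N''(y)=\frac{c_1''(y/N)}{N^2}+\frac{2b}{(y+\nu-1)^3}.
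\]

In (S), $h_N$ is strictly convex on $[0,N]$, and $h_N'(0)<0<h_N'(N)$ for large $N$. So $(y_N+\nu-1)^2=bN/g'(y_N/N)$. Since $g'\ge a$, we get $y_N=O(\sqrt N)$ and then $g'(y_N/N)=a+O(N^{-1/2})$. Hence $y_N=\sqrt{bN/a}+O(1)$. Substitution gives $h_N(y_N)$ and $\eps_N$.

In (M), $x_*$ is the unique minimizer of $g$ on $[0,1]$. The functions $H_N(x)=h_N(Nx)$ converge to $\eta_S+g$ in $C^2[\delta,1]$. So $y_N/N\to x_*$, and $h_N'(y_N)=0$ gives $g'(y_N/N)=O(1/N)$. As $g''(x_*)>0$, this means $y_N=x_*N+O(1)$. Substitution again gives $h_N(y_N)$ and $\eps_N$. For large $N$ we have $H_N''\ge g''(x_*)/2$ on a fixed neighborhood of $x_*$, and $H_N-H_N(y_N/N)\ge c$ on the rest of $[\delta,1]$. This proves the quadratic lower bound.

In both regimes, $h_N''(y_N+z)/\eps_N\to1$ locally uniformly in $z$, and $|h_N''|\le C\eps_N$ on $[y_N/2,N]$. Taylor's formula gives the convergence of $F_N$ and the quadratic upper bound. The bound $CN^2$ holds because $h_N$ is bounded on $\{0,\dots,N\}$ and $\eps_N\ge cN^{-2}$.
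\end{proof}

\section{Proofs for Section~\ref{sec:qual}}\label{app:qual}

\begin{proof}[Proof of Proposition~\ref{prop:sis}]
Here $s=1-I/N$. By \eqref{eq:bal}, the law $p$ of any control lies in the compact set $\mathcal P$ on $\{0,\dots,N\}$ with
\[
u_n=\frac{\beta(n+\nu)(1-n/N)}{\gamma(n+1)},\qquad \ell_n=(1-\zm)u_n .
\]
Under $\zeta^{[m]}$ we have $p=q^m$. For $\nu\ge1$ the sequence $h_N(n)$ is convex. So Lemma~\ref{lem:lp} applies to $h_N(n)+\eps n^2$ for every $\eps>0$. Let $\eps\downarrow0$. As there are finitely many thresholds, some $q^m$ minimizes $\sum_nq_nh_N(n)$ over $\mathcal P$. Lemma~\ref{lem:id} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
The control depends on $D$, so $D_t$ need not be binomial given $I_t$. We use a martingale instead. For $|z|\le1/2$ put
\[
\Phi_t(z)=\big(1+(1-\rho)z\big)^{D_t}\,(1-\rho z)^{I_t-D_t}.
\]
For fixed $t$, the bounded process $w\mapsto\Phi_w(ze^{-\gamma(t-w)})$ is a martingale on $[0,t]$ under every control. Indeed, a new infection multiplies it by a factor of conditional mean one. Each infected individual contributes a factor of the form $1+\alpha e^{-\gamma(t-w)}$. The drift of this factor is exactly offset by its replacement with $1$ at rate $\gamma$.

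Hence $\E\Phi_t(z)=\E\Phi_0(ze^{-\gamma t})\to1$ as $t\to\infty$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that
\begin{equation}\label{eq:thin}
\av{\exp\big(z(D-\rho I)-z^2I\big)}\le1 .
\end{equation}

Now fix $x_1<\bar x$, with $x_1>x_*$ in part (a), and use the rule $\hat\zeta^{[m]}$ with $1\le m\le x_1N$. On the event that defines $d_n$, we have $D-\rho I\le-\rho|n-m|$ if $n\ge m$, and $D-\rho I\ge\rho|n-m|$ if $n<m$. Apply \eqref{eq:thin} with $z=\mp\lambda$, where $\lambda=\rho/(2\sqrt m)$. Since $\lambda^2n\le\frac14+\frac12\lambda\rho|n-m|$, we obtain
\[
\sum_nd_n\exp\Big(\frac{\rho^2|n-m|}{4\sqrt m}\Big)\le2e^{1/4}.
\]
In particular the hypothesis of Lemma~\ref{lem:tail} holds. By \eqref{eq:tail}, $p_n\le\tilde p_n+\omega_N$ for nonnegative numbers $\tilde p_n$ with
\begin{equation}\label{eq:reptail}
\sum_n\tilde p_n\,e^{c|n-m|/\sqrt m}\le C,
\end{equation}
where $c=\min\{\rho^2/4,\frac12\log(1/r)\}$ and $C$ do not depend on $m$.

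For (a), take $m=m_N$. By \eqref{eq:reptail}, $\av{(I-y_N)^2}\le Cm_N$ and $\av{I<y_N/2}$ is negligible. Lemmas~\ref{lem:id} and~\ref{lem:h} give $J_N(\hat\zeta^{[m_N]})\le h_N(y_N)+C\eps_Nm_N$. In both regimes $\eps_Nm_N=O(1/N)$, so the claim follows from \eqref{eq:sharp}.

For (b), fix a large $m$ and let $N\to\infty$. By \eqref{eq:reptail}, $p_0\le Ce^{-c\sqrt m}+o(1)$ and $\sum_np_ng(n/N)\to0$. Also $\av{1\le I\le2m}\ge1/2$ for large $N$. Therefore
\[
\limsup_NJ_N(\hat\zeta^{[m]})-\eta_S\le\theta\gamma\Big(Ce^{-c\sqrt m}-\frac{1-\nu}{4m}\Big),
\]
which is negative for all sufficiently large $m$.
\end{proof}

\end{document}
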